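# The Set Searched by a One-Parameter Filled Function from Initial Points near a Constrained Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filled function of Wang, Shang and Zhang, for problems with $n\ge2$ variables and $m$ inequality constraints, has one parameter $\rho$ and is minimized from points placed around the current local minimizer. We ask how much of $R^n$ its continuous steepest descent paths search. We assume Lipschitz data with Lipschitz gradients, an explicit upper bound on $\rho$, and a positive dependence among the gradients at the minimizer, which holds at every KKT point with nonzero objective gradient. Let the initial points lie at distance $\sigma$ from the minimizer. As $\sigma/\rho\to0$, the path in almost every initial direction converges to a curve in a closed set of Hausdorff dimension at most $\min\{n-1,\max\{1,\lfloor m/2\rfloor\}\}$. This bound is attained for all $m$ and $n$. If the constraint gradients are linearly independent, the set consists of finitely many curves: two for $m=1$, and $2^{\Theta(m)}$ in the worst case.

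**Key Words.** Filled function method, Constrained global optimization, Descent path, Sums of cubes.

**Mathematics Subject Classification (2020):** 90C26, 90C30, 37C10

## 1. Introduction

A local method stops at a local minimizer. The filled function method, which goes back to Ge [1], restarts it by descending on an auxiliary function with a peak at that minimizer. Wang, Shang and Zhang [2] developed such a method for

$$(P)\qquad \min_{x\in S}f(x),\qquad S=\{x\in R^n: g_i(x)\le0,\ i=1,\dots,m\}.$$

Place the current local minimizer at the origin and let $S_2=\{x\in S:f(x)<f(0)\}$. A filled function in the sense of [2] has three properties:

- (P1) it has a strict local maximum at $0$;
- (P2) it has no stationary point outside $S_2\cup\{0\}$;
- (P3) it has a local minimizer in $S_2$ if $S_2\ne\emptyset$.

Write $h_0=f-f(0)$, $h_i=g_i-g_i(0)$, $a_i=\nabla h_i(0)$ and $t_+=\max(0,t)$, and let $|\cdot|$ be the Euclidean norm. The function of [2], bracketed as in the proofs there, is

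$$T=-U+\frac1\rho\Big(\exp\big([\min\{0,\max(h_0,g_1,\dots,g_m)\}]^3\big)-1\Big),\qquad U(x)=|x|^4+\rho\sum_{i=0}^m h_i(x)_+^3 .$$

Their algorithm descends on $T$ from $4n+4$ points around $0$ and returns to $f$ on entering $S_2$. Outside $S_2$ we have $\nabla T=-\nabla U$. We therefore call a trajectory of $\dot x=\nabla U(x)$ a *descent path*. It succeeds if it meets $S_2$.

Properties (P1)–(P3) do not say where these paths go. We ask: **which part of $R^n$ is searched by the descent paths that start near the minimizer?** The term $|x|^4$ suggests rays in all directions, but close to the origin the cubic terms dominate it.

We work under the following assumptions.

- $n\ge2$ and $m\ge1$. As in [2], $h_i$ is $L_i$-Lipschitz and $\nabla h_i$ is $M_i$-Lipschitz on $R^n$.
- $0<\rho\le\rho_0:=\min\{1,\,4/(3\sum_iL_i^2M_i)\}$, with $4/0=\infty$.
- (A) There are $\lambda_0,\dots,\lambda_m\ge0$ with $\sum_i\lambda_ia_i=0$ and $\lambda_ia_i\ne0$ for some $i$.

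Condition (A) holds at every KKT point with $\nabla f\neq0$. It holds at every point if the $g_i$ include a two-sided bound on a variable.

Let the paths start at distance $\sigma$ from the origin. We prove that, as $\sigma/\rho\to0$, almost all of them collapse onto a closed set $\Gamma$ of dimension at most

$$D(m,n)=\min\{n-1,\ \max\{1,\lfloor m/2\rfloor\}\},$$

and that this bound is attained. If $a_1,\dots,a_m$ are linearly independent, $\Gamma$ consists of fewer than $3^{m+1}$ curves, and for $n\ge m\ge64$ there can be more than $2^{\lfloor m/32\rfloor}$. For one constraint there are two curves, and we give a rate of collapse.

The closest earlier work lies outside the filled function literature. Belabbas [3] showed that gradient flows started near a maximum of a generic smooth function reach one of at most two minima with high probability. Limiting paths out of degenerate critical points are studied by Jacot et al. [4] for deep linear networks. Kumar and Haupt [5] obtain them for homogeneous networks when the limiting direction is a nondegenerate maximizer on the sphere. We use the same idea of a limiting path, in the standard polar blow-up (see, e.g., [6]). Our subject is the size of the set of all limits, for which continua of degenerate directions must be treated.

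The limiting directions are eigenvectors of cubic forms. Their number and dimension are studied in [7] and [8] in terms of the number of variables, whereas we need bounds in terms of the number of cubes. Our dimension count is modelled on the bound of Landsberg and Teitler [9, Theorem 1.3] for singular points, which are the eigenvectors with eigenvalue zero. To our knowledge, the set searched by $T$ has not been determined before.

Section 2 constructs $\Gamma$ and bounds its size. Section 3 draws consequences for the algorithm and gives extremal problems. Section 4 concludes.

## 2. The searched set and its properties

Below, $K$ and $c$ are positive constants that may change from line to line, and $\mathbb S$ is the unit sphere. We use three facts from semialgebraic geometry [10]. A $C^1$ semialgebraic function has finitely many critical values. A semialgebraic map with finite fibres preserves dimension. Semialgebraic dimension equals Hausdorff dimension.

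We begin with a general function $W=H+Q$ near $0$, where:

- (H1) $H\ge0$ is not identically zero, semialgebraic, positively homogeneous of integer degree $k\ge2$, and $C^2$ with locally Lipschitz Hessian;
- (H2) $\nabla Q(0)=0$, and $\nabla Q$ is $K_0r^{k-1}$-Lipschitz on $\{|x|\le r\}$ for each $r\le r_0$.

Write $x=e^s\vartheta$ with $\vartheta\in\mathbb S$. Where its radial speed is positive, a trajectory of $\dot x=\nabla W$ satisfies

$$\frac{d\vartheta}{ds}=F(\vartheta,s):=\frac{\nabla W(e^s\vartheta)}{\langle\nabla W(e^s\vartheta),\vartheta\rangle}-\vartheta. \tag{1}$$

Let $\Omega=\{\theta\in\mathbb S:H(\theta)>0\}$, $\varphi=\frac1k\log H-\log|x|$ and $V=\nabla\varphi$. On $\Omega$ we have $V(\theta)=\nabla H(\theta)/(kH(\theta))-\theta$, which is (1) for $Q=0$.

By (H2), the map $\theta\mapsto e^{-(k-1)s}\nabla Q(e^s\theta)$ has size and Lipschitz constant at most $K_0e^s$. Hence on each set $\{H\ge c\}\subset\mathbb S$, for all sufficiently negative $s$, the radial speed is positive and

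$$F=V+E,\qquad |E|\le Ke^s,\qquad \operatorname{Lip}_\theta E\le Ke^s. \tag{2}$$

Let $\Phi_t$ be the flow of $V$ on $\Omega$, and put

$$\Sigma=\{u\in\Omega:\ \nabla\varphi(u)=0,\ \nabla^2\varphi(u)\preceq0\}.$$

**Theorem 2.1** Assume (H1) and (H2). Then $\Sigma$ is nonempty, compact and semialgebraic. The limit $u(\theta)=\lim_{t\to\infty}\Phi_t(\theta)$ exists for all $\theta\in\Omega$ and lies in $\Sigma$ for almost all of them. There are $s_1\le0$ and solutions $\gamma_u$ of (1) on $(-\infty,s_1]$, for $u\in\Sigma$, such that:

(a) $|\gamma_u(s)-u|\le Ke^s$;

(b) if $u(\theta)\in\Sigma$, the solution $\vartheta_\sigma$ with $\vartheta_\sigma(\log\sigma)=\theta$ converges to $\gamma_{u(\theta)}$ as $\sigma\to0$, uniformly on compact subsets of $(-\infty,s_1]$;

(c) $|\gamma_u(s)-\gamma_{u'}(s)|\le K|u-u'|$.

The constants and the convergence in (b) are uniform over all $Q$ with given $K_0,r_0$.

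**Proof.** *Step 1: limiting directions.* The set $\Sigma$ is semialgebraic and contains the maximizers of $H$ on $\mathbb S$. It is compact because $H|_{\mathbb S}$ has finitely many critical values.

The function $H$ does not decrease along $\Phi_t$, so each forward orbit stays in a compact subset of $\Omega$. Up to a change of time, it is a gradient trajectory of $H/|x|^k$. A gradient trajectory of a $C^1$ semialgebraic function that stays in a compact subset of the domain converges [11]. So $u=u(\theta)$ exists and $V(u)=0$.

Homogeneity gives $\nabla^2\varphi(u)u=0$. Thus, if $u\notin\Sigma$, the Hessian has a positive eigenvalue on the tangent space, and $D\Phi_1(u)$ has an eigenvalue greater than $1$. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose orbits converge to such fixed points form a null set [12, Theorem 2]. Hence $u(\theta)\in\Sigma$ almost everywhere.

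*Step 2: the perturbed orbit.* Since $\nabla^2\varphi$ is Lipschitz near $\Sigma$, there are $K_1$ and $\eta$, with $4K_1\eta\le1$, such that

$$\langle V(p)-V(p'),p-p'\rangle\le K_1d\,|p-p'|^2 \tag{3}$$

whenever $p,p'$ lie within distance $d\le2\eta$ of one point of $\Sigma$. We choose $K_1$ large, then $\eta$ small, then $s_1$ negative enough that (2) holds with constant $K_1$ on this neighborhood for $s\le s_1$, and $(1+4K_1)e^{s_1}\le\eta$.

Let $u=u(\theta)\in\Sigma$, and choose $t_0$ with $|\Phi_t(\theta)-u|\le\eta$ for $t\ge t_0$. Put $\delta(s)=|\vartheta_\sigma(s)-\Phi_{s-\log\sigma}(\theta)|$. For small $\sigma$, Gronwall's inequality on $\{H\ge H(\theta)/2\}$ gives $\delta\le K_\theta\sigma$ up to $s=\log\sigma+t_0$.

Afterwards, while $\delta\le\eta$, (2) and (3) give $\delta'\le\delta/2+K_1e^s$. Therefore

$$\delta(s)\le K_\theta\sqrt{\sigma}\,e^{s/2}+2K_1e^s .$$

For small $\sigma$ this is less than $\eta$ up to $s_1$. So $\vartheta_\sigma$ stays within $2\eta$ of $u$ on $[\log\sigma+t_0,s_1]$, and

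$$\limsup_{\sigma\to0}|\vartheta_\sigma(s)-u|\le2K_1e^s\qquad(s\le s_1). \tag{4}$$

This step used only the size of $E$, not its Lipschitz constant.

*Step 3: the limit.* By (2) and (3), the distance $\delta$ between two solutions that stay within $2\eta$ of $u$ satisfies $\delta'\le(\frac12+K_1e^s)\delta$. Hence

$$\delta(s)\le Ke^{(s-\tau)/2}\delta(\tau)\qquad(\tau\le s\le s_1). \tag{5}$$

Let $\vartheta^\tau$ be the solution with $\vartheta^\tau(\tau)=u$. Step 2 with $\theta=u$ gives $|\vartheta^\tau(s)-u|\le2K_1e^s$. For $\tau'<\tau$, (5) then yields $|\vartheta^{\tau'}(s)-\vartheta^\tau(s)|\le Ke^{(s+\tau)/2}$. So $\vartheta^\tau$ converges as $\tau\to-\infty$ to a solution $\gamma_u$ with $|\gamma_u(s)-u|\le2K_1e^s$. This is (a).

By (4) and (5),

$$\limsup_{\sigma\to0}\ \sup_{\tau\le s\le s_1}|\vartheta_\sigma(s)-\gamma_u(s)|\le Ke^{\tau/2}.$$

Letting $\tau\to-\infty$ proves (b). All these estimates involve $Q$ only through $K_0$ and $r_0$.

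*Step 4: dependence on $u$.* Let $\varepsilon=|u-u'|>0$ and $\delta=|\gamma_u-\gamma_{u'}|$. For $e^s\le\varepsilon$, Step 3 gives $\delta\le(1+4K_1)\varepsilon$. For $e^s\ge\varepsilon$, both curves lie within $(1+2K_1)e^s$ of $u$, so (2) and (3) give $\delta'\le Ke^s\delta$. Since $e^s$ is integrable on $(-\infty,s_1]$, (c) follows. ■

We return to $T$. Taylor's formula gives $\langle x,\nabla h_i(x)\rangle\ge h_i(x)-\frac12M_i|x|^2$, and $|h_i(x)|\le L_i|x|$. Hence

$$\langle x,\nabla U(x)\rangle\ge4|x|^4-\tfrac32\rho\sum_iL_i^2M_i\,|x|^4\ge2|x|^4. \tag{6}$$

So the descent path from $\sigma\theta$ meets each sphere of radius $r\ge\sigma$ exactly once, at a point $X_{\sigma,\theta}(r)$. For $T$ we define $\Sigma$ and $u(\theta)$ by taking $H$ to be

$$C(x)=\sum_{i=0}^m\langle a_i,x\rangle_+^3 .$$

They depend only on the gradients at the minimizer.

**Theorem 2.2** Under the assumptions of Section 1, each $u\in\Sigma$ is the tangent at $0$ of a descent path $X_u(r)$, $r>0$, with $|X_u(r)|=r$. The map $(u,r)\mapsto X_u(r)$ is injective and locally Lipschitz. For every $R>0$:

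(a) for almost every $\theta\in\mathbb S$, uniformly in $\rho\in(0,\rho_0]$,

$$\sup_{\sigma\le r\le R}|X_{\sigma,\theta}(r)-X_{u(\theta)}(r)|\to0\quad\text{as }\sigma/\rho\to0;$$

(b) $|X_u(r)-ru|\le K\rho\log(2/\rho)$ for $r\le R$, with $K$ independent of $u$ and $\rho$.

**Proof.** The function $C$ satisfies (H1). If $C(\theta)=0$, then all $\langle a_i,\theta\rangle\le0$, and (A) forces $\langle\lambda_ia_i,\theta\rangle=0$ for every $i$. So the complement of $\Omega$ lies in a hyperplane.

Put $x=\rho\xi$ and $\tilde h_i(\xi)=h_i(\rho\xi)/\rho$. The function $\tilde h_i$ has gradient $a_i$ at $0$ and constants $L_i,\rho M_i$. The rescaled descent paths are gradient trajectories of

$$W(\xi)=\rho^{-4}U(\rho\xi)=C(\xi)+|\xi|^4+Z(\xi),\qquad Z=\sum_i\big[(\tilde h_i)_+^3-\langle a_i,\xi\rangle_+^3\big].$$

Almost everywhere, $\nabla^2(h_+^3)=6h_+\nabla h\nabla h^\top+3h_+^2\nabla^2h$. Also $|\tilde h_i-\langle a_i,\xi\rangle|\le\frac12\rho M_i|\xi|^2$ and $|\nabla\tilde h_i-a_i|\le\rho M_i|\xi|$. These give

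$$\|\nabla^2Z\|\le18\rho\sum_iL_i^2M_i\,|\xi|^2,\qquad|\nabla Z|\le K\rho|\xi|^3. \tag{7}$$

Thus $Q=|\xi|^4+Z$ satisfies (H2) with $K_0=36$ and $r_0=1$ for all $\rho\le\rho_0$. Theorem 2.1 applies uniformly in $\rho$, with $s=\log(|x|/\rho)$ and initial radius $\sigma/\rho$.

To continue beyond $s_1$, write

$$F(\theta,s)=\frac{b-\langle b,\theta\rangle\theta}{4+\langle b,\theta\rangle},\qquad b=3e^{-3s}\sum_i\big((\tilde h_i)_+^2\nabla\tilde h_i\big)(e^s\theta).$$

The denominator is at least $2$ by (6). Moreover $|b|\le Ke^{-s}$ and $\operatorname{Lip}_\theta b\le K(e^{-s}+\rho)$. So, for any fixed $s_*$,

$$|F|\le Ke^{-s}\quad\text{for all }s,\qquad\operatorname{Lip}_\theta F\le K(e^{-s}+\rho)\quad\text{for }s\ge s_*. \tag{8}$$

Every solution of (1) therefore extends to all $s$. Put $X_u(r)=r\gamma_u(\log(r/\rho))$. Distinct $u$ give disjoint paths, by uniqueness for (1) and Theorem 2.1(a).

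The integral of $e^{-s}+\rho$ over $[s_1,\log(R/\rho)]$ is bounded uniformly in $\rho\le1$. So Gronwall's inequality extends parts (b) and (c) of Theorem 2.1 up to radius $R$. For $s\le\tau$, both points in (a) lie within $e^\tau$ of the origin, and $\tau$ is arbitrary. This proves (a) and the Lipschitz property.

For (b), note that $\nabla(C+|\xi|^4)$ is radial on the ray through $u$. By (6) and (7), $|F(u,s)|\le K\rho$. For $s\le s_1$ the radial component of $\nabla W$ on this ray is at least $ce^{2s}$, so there $|F(u,s)|\le K\rho e^s$.

Let $\delta=|\gamma_u-u|$. By (2), (3) and Theorem 2.1(a), $\delta'\le Ke^s(\delta+\rho)$ for $s\le s_1$, and $\delta(-\infty)=0$. Hence $\delta\le K\rho$ there. For $s\ge s_1$, (8) gives $\delta'\le K(e^{-s}+\rho)\delta+K\rho$. Integration up to $\log(R/\rho)$ proves (b). ■

We call

$$\Gamma=\{0\}\cup\{X_u(r):u\in\Sigma,\ r>0\}$$

the *searched set*. It is closed because $\Sigma$ is compact. The next theorem is our main result.

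**Theorem 2.3** Under the assumptions of Section 1, $\Gamma$ has Hausdorff dimension at most $D(m,n)$. If $a_1,\dots,a_m$ are linearly independent, then $\Gamma$ consists of fewer than $3^{m+1}$ curves issuing from $0$.

**Proof.** By Theorem 2.2, $\dim\Gamma\le\dim\Sigma+1$. Split $\Sigma$ into the semialgebraic sets $\Sigma_I$ on which $\{i:\langle a_i,u\rangle>0\}=I$, and fix a nonempty one. By (A), $I$ cannot contain the support of $\lambda$. In particular $|I|\le m$.

Let $Y=\operatorname{span}\{a_i:i\in I\}$, $\ell=\dim Y$ and $d=\dim\Sigma_I$. On $\Sigma_I$ the equation $V(u)=0$ reads

$$\sum_{i\in I}\langle a_i,u\rangle^2a_i=C(u)\,u, \tag{9}$$

so $\Sigma_I\subset Y$. We bound $d$ in two ways.

*(1): $d\le|I|-\ell$.* The map $A:Y\to R^I$, $Ax=(\langle a_i,x\rangle)_{i\in I}$, is injective, so $\dim\ker A^\top=|I|-\ell$. The matrix $B=A(A^\top A)^{-2}A^\top$ satisfies $A^\top BA=\mathrm{id}_Y$.

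For $u\in\Sigma_I$ put $x=u/C(u)$ and $y=Ax$. Then $y$ determines $u$. Let $y^2$ denote the vector of squares of the entries of $y$. Equation (9) becomes $A^\top y^2=x=A^\top By$, that is,

$$\kappa:=y^2-By\in\ker A^\top .$$

Fix $\kappa$. On the solutions of $y_i^2=(By)_i+\kappa_i$, $i\in I$, every polynomial reduces to a combination of the $2^{|I|}$ squarefree monomials. Polynomials interpolate arbitrary values on finite sets, so there are at most $2^{|I|}$ solutions. Thus $u\mapsto\kappa$ is a semialgebraic map into $\ker A^\top$ with finite fibres, which proves the bound.

*(2): if $d\ge1$, then $d\le\ell-2$.* Otherwise $\ell\ge2$ and $\Sigma_I$ contains an open piece of the connected sphere $\mathbb S\cap Y$. By (9), the polynomial $\sum_{i\in I}\langle a_i,u\rangle^3$ is locally constant and positive on that piece. By analyticity it is a positive constant on the whole sphere. This is impossible, since it is odd.

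So either $d=0$, or $d\le n-2$ and $2d\le|I|-2\le m-2$. In both cases $d+1\le D(m,n)$.

Finally, let $a_1,\dots,a_m$ be independent. Then every linear relation among $a_0,\dots,a_m$ is a multiple of $\lambda$, so the $a_i$ with $i\in I$ are independent. Hence $\kappa=0$ and $|\Sigma_I|\le2^{|I|}$. Summing over the proper subsets $I$ of $\{0,\dots,m\}$ gives $|\Sigma|<3^{m+1}$. ■

The proof shows that with at most three constraints $\Gamma$ is a finite union of curves, however large $n$ is. For one constraint we can also give a rate.

**Theorem 2.4** Under the assumptions of Section 1, let $m=1$ and $\nu=a_1/|a_1|$. Then $\Sigma=\{\nu,-\nu\}$. For every $R$ there are $\Lambda,K$, independent of $\sigma,\rho,\theta$, such that

$$|\langle\theta,\nu\rangle|\ge\Lambda\sigma/\rho\quad\Longrightarrow\quad\operatorname{dist}(X_{\sigma,\theta}(r),\Gamma)\le K\sigma/\rho\quad(\sigma\le r\le R).$$

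**Proof.** By (A), $a_0$ and $a_1$ are nonzero and have opposite directions. Write $\xi=t\nu+y$ with $y\perp\nu$. Then $C=|a_1|^3t_+^3+|a_0|^3(-t)_+^3$, which gives $\Sigma$.

Put $\varepsilon=\sigma/\rho$. By the symmetry between $h_0$ and $h_1$, we may assume that the path starts with $t\ge\Lambda\varepsilon^2$. In particular $\varepsilon\le1/\Lambda$. We follow it through three regions.

*(1): $t\le2\varepsilon$.* If $|\xi|$ is small and $t\ge K_2|\xi|^2$ with $K_2$ large, then $\tilde h_0\le0$, $\tilde h_1\ge ct$ and $\partial_t\tilde h_1\ge c$. Hence $\partial_tW\ge ct^2$. Also $|\nabla_yW|=|\nabla_yQ|\le K|\xi|^3$.

Take $\Lambda\ge9K_2$ large. While $|\xi|\le3\varepsilon$, the coordinate $t$ increases and $y$ moves by at most

$$\int_{\Lambda\varepsilon^2}^\infty K\varepsilon^3t^{-2}\,dt=K\varepsilon/\Lambda\le\varepsilon .$$

So the path reaches $t=2\varepsilon$ with $|y|\le2\varepsilon$, before $|\xi|$ reaches $3\varepsilon$.

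*(2): $2\varepsilon\le t\le t_1$, for a small fixed $t_1$.* In the cone $|y|\le t\le t_1$ we have $\partial_tW\ge ct^2$. Since $C$ does not depend on $y$, (H2) shows that $dy/dt=\nabla_yW/\partial_tW$ has size at most $Kt\le1/2$ and is $K$-Lipschitz in $y$. So the path and the rescaled $X_\nu$ both stay in the cone. They differ by at most $4\varepsilon$ at $t=2\varepsilon$, hence by at most $K\varepsilon$ up to $t_1$.

*(3): the rest.* At $t=t_1$ the two paths have directions and values of $s$ within $K\varepsilon$ of each other. By (8) and Gronwall's inequality, their directions at equal $s$ stay within $K\varepsilon$ up to radius $R$. ■

Thus all but an $O(\sigma/\rho)$ fraction of the initial directions lead along the same two curves. The last theorem of this section identifies the smooth filled functions that avoid a collapse.

**Theorem 2.5** Let $n\ge2$. Let $P$ be $C^\infty$ near a local maximizer $0$, with nonconstant Taylor series. Let $-H$ be the lowest nonconstant homogeneous term, of degree $k$. In a small closed ball about $0$, the steepest descent path of $P$ from $\sigma\theta$ converges as $\sigma\to0$ for almost every $\theta$. If $H=c|x|^k$, it converges for every $\theta$ and the limit paths fill the punctured ball. Otherwise almost all limit paths lie in one compact set of dimension at most $n-1$.

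**Proof.** Theorem 2.1 applies to $W=P(0)-P$, and $\Omega$ has full measure.

If $H$ is not a multiple of $|x|^k$, then by analyticity $\Sigma$ has empty interior in $\mathbb S$. So $\dim\Sigma\le n-2$, and Theorem 2.1(c) gives the bound.

If $H=c|x|^k$, then $V=0$, $\Sigma=\mathbb S$ and $u(\theta)=\theta$. For each $s\le s_1$, the map $u\mapsto\gamma_u(s)$ is a continuous injection of $\mathbb S$ into itself. It is onto by invariance of domain. ■

## 3. Consequences for the algorithm and extremal problems

### 3.1. Algorithm

The algorithm of [2] keeps its initial points and reduces $\rho$. The results above separate two regimes.

1. **$\rho\ll\sigma$.** Integrating the first bound in (8), the direction of a path changes by at most $K\rho/\sigma$. The paths are close to rays in their initial directions.

2. **$\sigma\ll\rho$.** Suppose that $S_2$ is bounded and its closure misses the cone $\{ru:r\ge0,\ u\in\Sigma\}$. By Theorem 2.2(b), the closure misses $\Gamma$ for every sufficiently small $\rho$. Fix such a $\rho$ and choose $\theta$ uniformly. By Theorem 2.2(a) and dominated convergence, the probability of success tends to $0$ as $\sigma\to0$. The same holds for any fixed number of such initial points.

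So a search in all directions places a condition on $\rho/\sigma$ that (P1)–(P3) do not detect.

The condition can be removed by using $T-|x|^2$. By (6), the radial speed at radius $r$ is then at least $2r+2r^3$, while the tangential speed is at most $3\rho r^2\sum_iL_i^3$. For every $\sigma$, the direction changes by at most

$$\int_0^\infty\frac{3\rho r^2\sum_iL_i^3}{2r+2r^3}\,\frac{dr}r\le3\rho\sum_iL_i^3 .$$

Properties (P1) and (P2) follow from (6). Property (P3) holds for small $\rho$ if $S$ is bounded and contains a point with $f<f(0)$ and all $g_i<0$. Indeed, as in [2], the exponential term at that point tends to $-\infty$ while the other terms stay bounded on $S$. A minimizer over $S$ then has a negative exponential term, so it is an interior point of $S_2$.

**Remark:** The algorithm of [2] uses Polak–Ribière–Polyak steps with a fixed step size $\alpha$. The concentration of directions (4) holds for these too. Fix $\rho$ and $\alpha$, and let $p_j=\nabla U(x_j)$, $d_0=p_0$, and

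$$x_{j+1}=x_j+\alpha d_j,\qquad d_{j+1}=p_{j+1}+\beta_jd_j,\qquad\beta_j=\langle p_{j+1},p_{j+1}-p_j\rangle/|p_j|^2,$$

with $\beta_j=0$ at restarts.

Suppose that $|x_j|$ is small and $|d_j|\le2|p_j|$. Since $\nabla U$ is $Kr$-Lipschitz on small balls $\{|x|\le r\}$, we have $|\nabla U-p_j|\le K|x_j||p_j|$ along the step. Hence $|\beta_j|\le K|x_j|$ and $|d_{j+1}-p_{j+1}|\le K|x_{j+1}||p_{j+1}|$, so the supposition propagates.

The polygon through the iterates therefore has velocity $\nabla U(x)+O(|x|^3)$, and Step 2 of Theorem 2.1 applies. For almost every $\theta$ and all small $r$, it first reaches radius $r$ within $Kr^2+o(1)$ of $ru(\theta)$ as $\sigma\to0$. We do not claim the dimension bound for the discrete iteration.

### 3.2. Extremal problems

**Theorem 3.1** (a) For all $n\ge2$ and $m\ge1$, there is a problem satisfying the assumptions of Section 1 in which every closed set containing the limit paths of almost all directions has dimension at least $D(m,n)$.

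(b) For $n\ge m\ge64$, there is a problem satisfying these assumptions, with $a_1,\dots,a_m$ independent, in which more than $2^{\lfloor m/32\rfloor}$ curves are each the limit for a set of directions of positive measure.

**Proof.** Given linear forms $v_0\ne0,v_1,\dots,v_{m-1}$, consider

$$f=v_0(x),\qquad g_i=v_i(x)-1\quad(1\le i<m),\qquad g_m=\sqrt{1+|x|^2}-1-v_0(x).$$

The origin is a strict minimizer, and $a_0+a_m=0$ gives (A). A direction with $v_0>0$ is feasible near $0$, and there $C=\sum_i(v_i)_+^3$. It remains to choose the forms.

**Problem 1** (part (a)). Let $q=D(m,n)$. For $q=1$ any choice works, so let $q\ge2$. Write $x=(z,y,w)\in R\times R^q\times R^{n-1-q}$. Take first the $2q$ forms $z\pm\beta y_j$, where $2\beta^2=q+\frac12$ and $\beta>0$. Let the remaining forms be zero. Where the $2q$ forms are positive, $C$ equals

$$C_0=2qz^3+6\beta^2z|y|^2,$$

which is, up to scaling, the cubic of [9, Proposition 7.2].

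Maximizing $2qz^3+6\beta^2z(1-z^2)$ shows that $C_0$ attains its maximum on $\mathbb S$ exactly on the $(q-1)$-sphere

$$\mathcal R=\mathbb S\cap\{w=0,\ z=\sqrt2\,\beta|y|\}.$$

Let $O=\{\theta\in\mathbb S:C_0(\theta)>\max_{\mathbb S}C_0-\eta\}$. For small $\eta>0$, the $2q$ forms are positive and $y\ne0$ on $\overline O$, and the only critical points in $O$ are those of $\mathcal R$.

The set $O$ is forward invariant under $\Phi_t$. On it, $\Phi_t$ commutes with the rotations of $y$. So for $\theta$ uniform in $O$, the limit $u(\theta)$ is uniform on $\mathcal R$.

A closed set containing almost all limit paths thus contains $X_u(r)$ for all $u\in\mathcal R$ and $1\le r\le2$. By Theorem 2.2 these points form a homeomorphic copy of $\mathcal R\times[1,2]$. Its Hausdorff dimension is at least its topological dimension $q$.

**Problem 2** (part (b)). Let $N=\lfloor m/32\rfloor$, and use the construction of Problem 1 with $q=2N$. We perturb it by a cubic with a large cyclic symmetry group, in the manner of Klein's cubic. Identify $R^q$ with $\mathbb C^N$ and put

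$$\psi(y)=\operatorname{Re}\Big(y_1^2\bar y_2+\delta\sum_{j=2}^{N-1}y_j^2\bar y_{j+1}+\delta y_N^3\Big).$$

For small $\delta>0$, every maximizer $y$ of $\psi$ on the unit sphere has $y_1\ne0$. The point $(|y_1|,\dots,|y_N|)$ is also a maximizer. The Lagrange condition there shows that $y_j\ne0$ implies $y_{j+1}\ne0$. Equality of the two values then forces every complex monomial in $\psi$ to be positive. Thus

$$\arg y_{j+1}\equiv2\arg y_j,\qquad3\arg y_N\equiv0\pmod{2\pi}.$$

Conversely, any such phases, applied to these moduli, give a maximizer. So $\arg y_1$ takes exactly $3\cdot2^{N-1}$ values on the maximizers.

In real coordinates $\psi$ has at most $3N$ monomials. By the identity

$$24abc=(a+b+c)^3+(a-b-c)^3+(b-a-c)^3+(c-a-b)^3,$$

we can write $\psi=\sum_{l=1}^{12N}b_l(y)^3$ with real linear forms $b_l$. Choose $\mu>0$ and linear forms $c_1,\dots,c_q$ with $3\sum b_l^2+\sum c_j^2=\mu|y|^2$. After multiplying $\psi$ by a small positive constant, all $b_l$ and $c_j$ can be taken as small as we wish. Then

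$$p=\sum_l\big[(z+2b_l)^3+2(z-b_l)^3\big]+\sum_j\big[(z+c_j)^3+(z-c_j)^3\big]=40Nz^3+6\mu z|y|^2+6\psi(y)$$

is a sum of $28N$ cubes of forms that are positive on $\overline O$. Hence, for any $\varepsilon>0$, we can arrange $C=C_0+\varepsilon p$ on $\overline O$ with $32N\le m$ nonzero forms.

For small $\varepsilon$, the maximizers of $C$ on $\overline O$ lie in $O$. Only the term $\psi$ depends on $y/|y|$, so they fall into $3\cdot2^{N-1}$ nonempty compact pieces according to $\arg y_1$. Surround the pieces by disjoint compact neighborhoods $O_j\subset O$. Then

$$\max_{O_j}C>\max_{\partial O_j}C .$$

These inequalities, and the positivity of $v_0$ on $\overline O$, survive a small perturbation of the forms. Since $n\ge m$, we can therefore make $v_0,\dots,v_{m-1}$ independent. Then $a_1,\dots,a_m$ are independent, and $\Sigma$ is finite by Theorem 2.3.

The directions in $O_j$ with $C>\max_{\partial O_j}C$ form a nonempty open set, and their orbits under $\Phi_t$ cannot leave $O_j$. So each $O_j$ contains a point of $\Sigma$ that attracts a set of positive measure. This gives at least $3\cdot2^{N-1}>2^N$ curves. ■

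## 4. Conclusions

Under the assumptions of Section 1, as $\sigma/\rho\to0$, almost all descent paths of $T$ collapse onto a set whose largest possible dimension is exactly $D(m,n)$. In this regime, $4n+4$ generic initial directions produce at most two limit curves when $m=1$. For large $m=n$ they can reach only an exponentially small share of the limit curves. Adding a quadratic term to the filled function removes the collapse.

We have not determined the base of the exponential growth in the number of curves, the rate of collapse for $m\ge2$, or the exact limit set of the discrete iteration.

## References

[1] R. P. Ge, A filled function method for finding a global minimizer of a function of several variables, *Math. Programming* 46 (1990), 191–204.

[2] W. Wang, Y. Shang and L. Zhang, *A filled function method with one parameter for $R^n$ constrained global optimization*.

[3] M.-A. Belabbas, On gradient flows initialized near maxima, arXiv:2110.03035.

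[4] A. Jacot, F. Ged, B. Şimşek, C. Hongler and F. Gabriel, Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity, arXiv:2106.15933.

[5] A. Kumar and J. Haupt, Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin, *J. Mach. Learn. Res.* 26 (2025); arXiv:2502.15952.

[6] E. M. Achour, U. L. Hryniewicz and M. Westdickenberg, Avoidance of non-strict saddle points by blow-up, arXiv:2511.23268.

[7] D. Cartwright and B. Sturmfels, The number of eigenvalues of a tensor, *Linear Algebra Appl.* 438 (2013), 942–952.

[8] T. Ö. Çelik, F. Galuppi, A. Kulkarni and M.-Ş. Sorea, On the eigenpoints of cubic surfaces, arXiv:1909.06261.

[9] J. M. Landsberg and Z. Teitler, On the ranks and border ranks of symmetric tensors, *Found. Comput. Math.* 10 (2010), 339–366.

[10] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

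[11] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998), 769–783.

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019), 311–337.
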